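# The Optimal Learning Curve of Distributed Networks That Diffuse a Few Bits per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how fast a network of $N$ nodes can learn a filter of length $M$ when each node broadcasts $B$ bits per sample. For Gaussian data, large networks and long filters, we find the exact minimum excess mean-square error over all strategies, with no restriction on memory, computation or interaction. For white regressors and noise variance $\sigma^2$, the optimal error $D$ at time $n$ solves
$$\ln(1/D)+\sigma^2(1/D-1)=(\ln 2)\,BNn^2/M^2 .$$
For colored regressors, the curve has a water-filling form. The lower bound holds on every topology. An explicit strategy attains it on complete graphs and on graphs whose connectivity slightly exceeds $\sqrt N$. The proof shows that the part of the filter that is still unknown acts as observation noise for every strategy. For stored data, we also find the exact optimum under unequal noise levels.

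**Index Terms**—Compressed diffusion, distributed network, Fisher information, learning curve.

## I. Introduction

Nodes that observe a common parameter learn it faster by exchanging estimates [2], but each exchange carries a whole parameter vector. Sayin and Kozat [1] replace this vector by one random projection, or by a single sign bit. Their mean-square analysis and simulations indicate a convergence speed comparable to that of full exchange. This raises the question of the best learning curve that a bit per sample can support.

Later strategies combine differential quantization with gossip or error feedback [3]–[6]. With small step sizes and a bounded number of bits per coordinate, they can match the uncompressed steady-state error [5]. These works analyze particular algorithms.

Lower bounds for arbitrary protocols are known up to constant or logarithmic factors [7]–[10]. Those based on data processing or Fisher information [7]–[9] draw their strength from the observation noise and vanish with it. For noiseless regression, there are order bounds for two parties [11] and for a single learner with limited memory [12], [13]. None of these results determines a learning curve. At high signal-to-noise ratio, an unknown constant in the number of bits leaves the error unknown up to a power.

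In this paper, we obtain the curve itself. The central difficulty is that the residual of a node contains both the observation noise and the current estimation error. These two add into an effective noise for linear receivers [14] and for message passing [15]. However, an arbitrary strategy can make the posterior far from Gaussian, and it might exploit this to separate them. We prove that it cannot.

Our contributions are the following:

1. We give the exact optimal learning curve for colored Gaussian regressors at every positive noise level.
2. We prove an identity, valid for all interactive strategies, that forces the estimation error to act as noise.
3. We give an optimal strategy and locate, up to logarithms, the connectivity that it needs.
4. We solve the stored-data problem with unequal noise levels.

Section II describes the network and Section III states the main theorem. Section IV presents the optimal strategy. Section V builds a global model of an arbitrary strategy, from which Section VI derives the lower bound. Section VII treats unequal noise levels, Section VIII gives numerical values, and Section IX concludes.

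**Notation:** $\|\cdot\|$ is the Euclidean or Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $X=O_*(a)$ if $(E\|X\|^q)^{1/q}=O(a)$ for every fixed $q$. The symbols $o_P$ and $O_P$ denote orders in probability, and $C$ denotes constants. We use Gaussian concentration for Lipschitz functions. We also use that the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+r$ of $\sqrt a$ with probability at least $1-2e^{-r^2/2}$ [20].

## II. Distributed Network

At time $t$, node $i$ observes a private regressor $x_{i,t}\sim\mathcal N(0,R)$ and
$$d_{i,t}=w_o^Tx_{i,t}+v_{i,t}.$$
Here $v_{i,t}\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $w_o\sim\mathcal N(0,I_M/M)$. The regressors, the noises and $w_o$ are mutually independent. The known matrix $R$ has finitely many fixed eigenvalues $\lambda_h>0$. Their multiplicities are $M_h=m_hM$ with fixed $m_h>0$, and $P_h$ denotes the projection on the $h$th eigenspace.

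We whiten the data by setting $u_{i,t}=R^{-1/2}x_{i,t}$ and $w=R^{1/2}w_o\sim\mathcal N(0,R/M)$. The first $n$ samples of node $i$ then read
$$d_i=U_iw+v_i,$$
where $U_i$ is an $n\times M$ standard Gaussian matrix. The excess mean-square error (EMSE) of an estimate $\hat w$ is $E\|w-\hat w\|^2$. For $R=I$, it equals the mean-square deviation.

The nodes are the vertices of an undirected graph. In a *$B$-bit strategy*, each node broadcasts $B$ bits to its neighbors after each sample. Its bits and its estimate are arbitrary measurable functions of its samples so far, the bits it has received, and shared randomness independent of the data.

We fix $B$ and study the estimates at time $n$ in the limit
$$N\to\infty,\qquad n\to\infty,\qquad (\ln2)\,BNn^2/M^2\to x\in(0,\infty).\tag{1}$$
We repeatedly use the consequences
$$n=o(M),\qquad N+M=o(Nn),\qquad Nn=o(M^2).\tag{2}$$

## III. Optimal Learning Curve

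Let $p_0=\sum_hm_h/\lambda_h$. For $p\ge p_0$, define
$$\zeta(p)=\min\Big\{\sum_h\frac{m_h}{p_h}:\ p_h\ge\frac1{\lambda_h},\ \sum_hm_hp_h=p\Big\},\tag{3}$$
and put $\zeta(p)=\zeta(p_0)$ for $p<p_0$. By convexity, the minimizer is $1/p_h=\min(\lambda_h,\nu)$ for a water level $\nu$ that decreases with $p$. For $p>p_0$ we have $\zeta'(p)=-\nu^2$. Define
$$\Phi(p)=\int_{p_0}^p\big(\sigma^2+\zeta(y)\big)\,dy,\qquad D^*(x)=\zeta\big(\Phi^{-1}(x)\big).\tag{4}$$

**Theorem 1:** *In the limit (1), the following hold.*

*(a) For every choice of graphs, $B$-bit strategies and node, the EMSE at time $n$ has lower limit at least $D^*(x)$.*

*(b) On complete graphs, there are $B$-bit strategies for which the EMSE of every node tends to $D^*(x)$. The same holds on all graphs of vertex connectivity $\kappa$, provided that $\kappa/(\sqrt N\ln^3N)\to\infty$ and $n/(N\ln N)\to\infty$.*

For $R=I$, we have $\zeta(p)=1/p$, and (4) becomes
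$$\ln\frac1{D^*}+\sigma^2\Big(\frac1{D^*}-1\Big)=x.\tag{5}$$
As $\sigma\to0$, this curve tends to $2^{-BNn^2/M^2}$.

**Remark 3.1:** To reach a fixed accuracy, an isolated node needs order $M$ samples. With full exchange on a complete graph, least squares needs $O(1+M/N)$ time instants. The best $B$-bit network needs order $M/\sqrt{BN}$. Hence the comparable speed observed for small networks in [1] cannot persist in large ones, when the reference is the best full-exchange strategy.

**Remark 3.2:** The connectivity requirement is sharp up to logarithms. Given its own data, a node has a Gaussian posterior with covariance at most $R/M$ and trace $\zeta(p_0)-o(1)$. With $o(\sqrt N)$ neighbors, it receives $o(M)$ bits by time $n$. By the Gaussian maximal inequality, these move its posterior mean by $o(1)$ in mean square. Its EMSE therefore stays at the initial value $\zeta(p_0)$.

## IV. Compressive Gradient Diffusion

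We now prove Theorem 1(b). As in [1] and [16], the nodes describe a residual relative to a commonly known estimate. The quantizer selects the best aligned of several Gaussian vectors, as in sparse regression codes [17].

### A. The strategy

Fix integers $b$ and $J$. Let $\mu$ be the expected largest absolute value of $2^{b-1}$ independent standard normal variables, and put $\beta_b=\mu^2/(2b\ln2)$. Then $\beta_1=1/(\pi\ln2)$, and $\beta_b\to1$ as $b\to\infty$.

Divide time into $J$ epochs of length $\ell=\lfloor n/J\rfloor$, and let $q=\lfloor B\ell/b\rfloor$. On a complete graph, all nodes keep a common estimate $a$ and deterministic levels $\nu_h$. Initially $a=0$ and $\nu_h=\lambda_h$. In epoch $j=2,\dots,J$, let $t=(j-1)\ell$ and $D=\sum_hm_h\nu_h$, and choose an $h$ with the largest $\nu_h$.

1. *Adapt.* From its first $t$ samples, node $i$ computes $r_i=d_i-U_ia$ and $g_i=P_hU_i^Tr_i$.
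2. *Diffuse.* The node draws $2^{b-1}$ fresh shared $\mathcal N(0,P_h)$ vectors. Among these and their negatives, it broadcasts the index of the one having the largest inner product with $g_i$. It does so $q$ times. Let $c_i$ be the sum of the selected vectors.
3. *Combine.* Put $\gamma=\sqrt{M_ht(\sigma^2+D)}$. All nodes compute
$$z=\frac{\gamma}{q\mu Nt}\sum_ic_i,\qquad \frac{m_h}{\nu_h'}=\frac{m_h}{\nu_h}+\frac{q\mu^2Nt}{M^2(\sigma^2+D)}.\tag{6}$$
They replace $a$ by $a+(1-\nu_h'/\nu_h)z$ and $\nu_h$ by $\nu_h'$.

### B. Transient analysis

Let $e=w-a$. We show by induction on the epochs that $\|P_he\|^2=m_h\nu_h+o_P(1)$ for all $h$. This holds initially. Since the samples are reused, we need estimates that are uniform in $e$.

Put $X_i=[U_i,\ v_i/\sigma]$, with $t$ rows, so that $r_i=X_i\,\mathrm{col}\{e,\sigma\}$. Let $X$ be the stack of the $X_i$. The singular value bound and (2) give
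$$\Big\|\frac{X^TX}{Nt}-I\Big\|_{\rm op}=o_P(1),\qquad \max_i\Big\|\frac{U_iP_hU_i^T}{M_h}-I\Big\|_{\rm op}=o_P(1).\tag{7}$$

For a unit vector $y$, let $f(y)^2=\sum_i(\|X_iy\|-\sqrt t)^2$. Then $f(y)$ is $1$-Lipschitz in $X$ and has mean $O(\sqrt N)$. For fixed $\epsilon$, its maximum over an $\epsilon$-net is therefore $O_P(\sqrt N+\sqrt M)$. It is also $\|X\|_{\rm op}$-Lipschitz in $y$. Letting $\epsilon\to0$ gives $\sup_yf(y)=o_P(\sqrt{Nt})$.

By (7), $\|g_i\|=(1+o_P(1))\sqrt{M_h}\,\|r_i\|$ uniformly in $i$. Hence $\sum_i(\|g_i\|-\gamma)^2=o_P(MNt)$, and
$$\Big\|\sum_i\Big(\frac{\gamma}{\|g_i\|}-1\Big)g_i\Big\|\le\|X\|_{\rm op}\Big(\sum_i\frac{\|r_i\|^2}{\|g_i\|^2}(\gamma-\|g_i\|)^2\Big)^{1/2}=o_P(Nt).$$
Moreover, (7) gives $\sum_ig_i=Nt\,(P_he+o_P(1))$.

Given the past, the selected vectors are independent. A vector selected by node $i$ has a component along $g_i$ with mean $\mu$ and variance at most one. Its other components in the range of $P_h$ are independent standard normal variables. Consequently,
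$$z=P_he+\frac{\gamma\sqrt{Nq}}{q\mu Nt}\,G+o_P(1),$$
where $G\sim\mathcal N(0,P_h)$ is independent of $e$. By (6), the middle term has squared norm $m_h/(1/\nu_h'-1/\nu_h)+o_P(1)$. The new value of $\|P_he\|^2/m_h$ is thus
$$\Big(\frac{\nu_h'}{\nu_h}\Big)^2\nu_h+\frac{(1-\nu_h'/\nu_h)^2}{1/\nu_h'-1/\nu_h}+o_P(1)=\nu_h'+o_P(1).$$
The other eigenspaces are unchanged, which completes the induction.

Let $p=\sum_hm_h/\nu_h$. Each epoch raises the smallest $1/\nu_h$ by $O(1/J)$. The levels therefore stay within $O(1/J)$ of the minimizer in (3), so $D=\zeta(p)+O(1/J)$. Summing (6) over the epochs gives
$$\sum(\sigma^2+D)\,\Delta p\to\beta_b\,x\,(1-1/J).$$
The left side is a Riemann sum for $\Phi$. The final squared error is therefore $D^*(\beta_bx)+O(1/J)+o_P(1)$.

We project the final estimate on the ball of squared radius $2\zeta(p_0)$. This ball contains $w$ with probability tending to one, and the projection makes the squared error uniformly integrable. Letting $J$ and $b$ grow sufficiently slowly gives $\limsup\mathrm{EMSE}\le D^*(x)$. Part (a) turns this into a limit.

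### C. Other topologies

Every $\kappa$-vertex-connected graph on $N$ vertices has $K=\Omega(\kappa/\ln^2N)$ disjoint connected dominating sets [18]. We use them to compute $z$ in a short relay phase after each epoch.

Each of the $N$ summands of $z$ is $O_*(N^{-1/2})$. Apply a shared uniform rotation, clip each coordinate at $\pm N/\sqrt M$, and round it to a multiple of $N^{-2}/\sqrt M$. A rotated coordinate has fourth moment $O((NM)^{-2})$. Hence each summand changes by $O(N^{-2})$ in $L^2$, and $z$ changes by $o_P(1)$. Every coordinate of a partial sum now takes $O(\ln N)$ bits.

Assign at most $\lceil M/K\rceil$ coordinates to each dominating set. Each set has a designated member that knows $c_i$, for every $i$. The set adds its coordinates up a spanning tree and sends the totals back down, and every node hears them. With pipelining, this takes $O((M/K+N)\ln N)=o(n)$ time instants. The analysis above is unaffected, and Theorem 1(b) follows. $\square$

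**Remark 4.1:** For $b=1$, each bit is the sign of a random projection, which is the compressor of [1]. It attains $D^*(x/(\pi\ln2))$, so it is slower than the optimum by only the factor $\sqrt{\pi\ln2}\approx1.48$.

## V. Global Model

We now consider an arbitrary strategy. Since the EMSE is an average over the shared randomness, we may assume that the strategy is deterministic. For use in Section VII, this section allows noise levels $\sigma_i$ from a fixed finite set of positive numbers.

List all $T=NBn$ bits in chronological order, breaking ties by node index. Let $\mathcal F_k$ be generated by $w$ and the first $k$ bits. The data that produce a given bit string form a product set across the nodes. This has two consequences:

- Given $\mathcal F_k$, the data of different nodes are independent.
- A bit changes only the conditional law of its sender's data.

Define
$$\xi_i=\frac{U_i^Tv_i}{\sigma_i^2},\qquad \Omega_i=U_i^TU_i-nI,\qquad s_{i,k}=E[\xi_i\mid\mathcal F_k],\qquad H_{i,k}=E[\Omega_i\mid\mathcal F_k].$$
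The martingales $s_{i,k}$ and $H_{i,k}$ start at zero and move only at the bits of node $i$. Martingales of different nodes are therefore orthogonal. The score of the posterior of $w$ given the first $k$ bits is
$$S_k=-MR^{-1}w+\sum_is_{i,k}.$$
We write $S_k^{-i}=S_k-s_{i,k}$, and we omit the index $k$ when $k=T$. Derivatives $\nabla$ are taken in $w$, with all the data $(U_i,d_i)$, and hence all the bits, held fixed.

Gaussian integration by parts in $w$, given all the data, yields
$$E\big[\Psi^T(S^{-i}+\xi_i)\big]=-E\big[\mathrm{Tr}\,\nabla\Psi\big].\tag{8}$$
This holds for every square-integrable field $\Psi$ that depends only on $w$, the bits and $(U_i,d_i)$, and that is locally Lipschitz in $w$ with integrable derivative. Indeed, the score given all the data is $-MR^{-1}w+\sum_j\xi_j$. Conditioning replaces each $\xi_j$, $j\ne i$, by $s_j$.

All estimates below are uniform over nodes and strategies.

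**Lemma 1:** *We have $s_i=O_*(n)$ and $H_i=O_*(n)$. The $L^2$ norms of $\|\nabla S\|_{\rm op}$ and $\|\nabla S^{-i}\|_{\rm op}$ are $o(M^2)$.*

*Proof:* See Appendix A. $\square$

The next lemma is the key step. It says that a node cannot contribute to the score without also revealing information about its own sample covariance. By Lemma 1, each of the two terms inside the norm can be of order $Mn$.

**Lemma 2:** *For every $i$ and $h$,*
$$E\big\|H_iP_hS^{-i}+M_hs_i\big\|^2=o(M^2n^2).$$

*Proof:* See Appendix B. $\square$

Both kinds of information are paid for from the same bits.

**Lemma 3:** *Let $\mathcal I$ be a set of nodes with $|\mathcal I|/N\to\theta>0$. Let $F$ be an $\mathcal F_T$-measurable matrix with a fixed number of orthonormal columns in $\mathbb R^M$. Then*
$$\sum_{i\in\mathcal I}E\big[\|H_iF\|^2+\sigma_i^2\|s_i\|^2\big]\le(\theta x+o(1))M^2.$$
*If all $n$ samples are available before the first bit is sent, the bound holds with $2\theta x$ in place of $\theta x$.*

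*Proof:* See Appendix C. $\square$

## VI. Lower Bound for Arbitrary Strategies

We prove Theorem 1(a) by following the random precisions
$$\rho_{h,k}=\frac{\|P_hS_k\|^2}{m_hM^2},\qquad \rho_k=\sum_hm_h\rho_{h,k}=\frac{\|S_k\|^2}{M^2}.$$

### A. The precisions stay above their initial values

By orthogonality and Doob's inequality,
$$E\max_k\Big(\sum_iw^TP_hs_{i,k}\Big)^2\le4\sum_iE(w^TP_h\xi_i)^2=O(Nn)=o(M^2).$$
Since $\|P_hw\|^2\to m_h\lambda_h$, we get $w^TP_hS_k=-M_h+o_P(M)$ uniformly in $k$. The Cauchy–Schwarz inequality gives
$$\min_k\rho_{h,k}\ge1/\lambda_h-o_P(1).\tag{9}$$

### B. The cost of raising the precision

Let $\Delta S_k=S_k-S_{k-1}$. Let $\Delta H_k=H_{i,k}-H_{i,k-1}$, where $i$ is the sender of bit $k$. Lemma 1 gives
$$\sum_kE\big[\|\Delta S_k\|^2+\|\Delta H_k\|^2\big]\le CNn^2\le CM^2.\tag{10}$$
The function $\Phi$ is concave and Lipschitz, $S_k$ is a martingale, and $\rho_0\to p_0$ in $L^1$. Hence
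$$E\Phi(\rho_T)\le o(1)+\frac1{M^2}\sum_kE\big[(\sigma^2+\zeta(\rho_{k-1}))\|\Delta S_k\|^2\big].\tag{11}$$

The process $H_{i,k}P_hS_k^{-i}+M_hs_{i,k}$ is a martingale, because only one factor of the product moves at each step. At a bit of node $i$, its increment is
$$\delta_{h,k}=\Delta H_kP_hS_{k-1}^{-i}+M_h\Delta S_k.\tag{12}$$
Lemma 2 and orthogonality of increments give $\sum_kE\|\delta_{h,k}\|^2=o(NM^2n^2)=o(M^4)$.

Next, we approximate the score by a process with few values. Fix a small $\eta>0$. The constants $C$ below do not depend on $\eta$. Put $y_1=S_0$. Let $y_{k+1}=S_k$ if $\|S_k-y_k\|\ge\eta M$, and let $y_{k+1}=y_k$ otherwise. Then $y_k$ is predictable and $\|S_{k-1}-y_k\|<\eta M$. By optional stopping and (10), the expected number of changes of $y$ is at most $C/\eta^2$.

Let $\chi_k$ be the indicator of the following predictable conditions:

- The process $y$ has changed at most $\eta^{-4}$ times up to index $k$.
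- We have $\|P_hy_k\|^2\ge(1-\eta)m_hM^2/\lambda_h$ for all $h$.
- We have $\|s_{i,k-1}\|\le\eta M$ for all $i$.

By Markov's inequality, (9) and Doob's $L^4$ inequality, all $\chi_k$ equal one with probability at least $1-C\eta^2-o(1)$. By Burkholder's inequality and Lemma 1, the quadratic variation of each $s_{i,k}$ has $L^2$ norm $O(n^2)$. Therefore
$$\sum_kE\big[(1-\chi_k)\|\Delta S_k\|^2\big]\le(C\eta+o(1))M^2.\tag{13}$$

Suppose that $\chi_k=1$, and put $f_{h,k}=P_hy_k/\|P_hy_k\|$. Since $\|S_{k-1}^{-i}-y_k\|\le2\eta M$, (12) gives
$$\frac{M_h}{\|P_hy_k\|}\|\Delta S_k\|\le\|\Delta H_kf_{h,k}\|+C\eta\|\Delta H_k\|+\frac CM\|\delta_{h,k}\|.\tag{14}$$
Both $\zeta$ and $r\mapsto\zeta(r^2)$ are Lipschitz. So (3) and the second condition give
$$\sum_h\frac{M_h^2}{\|P_hy_k\|^2}\ge\zeta\big(\|y_k\|^2/M^2\big)-C\eta\ge\zeta(\rho_{k-1})-C\eta.\tag{15}$$

Let $Q_k=\chi_k\sum_hf_{h,k}f_{h,k}^T$, which is a predictable orthogonal projection. We square (14) and sum over $h$ and $k$, bounding the cross terms by the Cauchy–Schwarz inequality and (10). With (13) and (15), this yields
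$$\sum_kE\big[\zeta(\rho_{k-1})\|\Delta S_k\|^2\big]\le\sum_kE\|\Delta H_kQ_k\|^2+(C\eta+o(1))M^2.\tag{16}$$

The ranges of all the $Q_k$ lie in one $\mathcal F_T$-measurable subspace of fixed dimension $O(\eta^{-4})$. Let the columns of $F$ be an orthonormal basis of it. Let $A_i$ be the sum of $\Delta H_kQ_k$ over the bits of node $i$. Then $A_i=A_iFF^T$, and orthogonality of increments gives
$$E\|A_i\|^2=E\langle A_i,H_i\rangle=E\langle A_i,H_iFF^T\rangle.$$
Thus $E\|A_i\|^2\le E\|H_iF\|^2$. The sum on the right of (16) equals $\sum_iE\|A_i\|^2$. Combining (11), (16) and Lemma 3, and then letting $\eta\to0$, we obtain
$$\limsup E\Phi(\rho_T)\le x.\tag{17}$$

### C. From precision to error

We use a localized form of the van Trees argument [19]. Let $e=w-\hat w$ be the error of node $i$. We may assume that $E\|e\|^2$ is bounded.

Put $\varphi_h=1/\max(\rho_{h,T},1/\lambda_h)$. This is a bounded Lipschitz function of $S/M$, so $\nabla\varphi_h$ has $L^2$ norm $o(M)$ by Lemma 1. Also, $\xi_i-s_i$ has $L^2$ norm $O(\sqrt{nM})=o(M)$. Applying (8) to $\Psi=\varphi_hP_he$ therefore gives
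$$E[\varphi_he^TP_hS]=-M_hE\varphi_h+o(M).$$
Since $\varphi_h^2\rho_{h,T}\le\varphi_h$, it follows that
$$0\le E\|P_he+\varphi_hP_hS/M\|^2\le E\|P_he\|^2-m_hE\varphi_h+o(1).$$
Summing over $h$ and using (3) and (9), we get
$$E\|e\|^2\ge E\zeta(\rho_T)-o(1).\tag{18}$$

The derivative of $D^*$ is $-\nu^2/(\sigma^2+\sum_hm_h\min(\lambda_h,\nu))$. Its absolute value increases with $\nu$, so $D^*$ is convex and decreasing. By (9), replacing $\rho_T$ with $\max(\rho_T,p_0)$ preserves (17) and (18). Jensen's inequality then gives
$$E\zeta(\rho_T)=E\,D^*(\Phi(\rho_T))\ge D^*(x)-o(1).$$
This proves Theorem 1(a). $\square$

## VII. Unequal Noise Levels

Suppose that the nodes form classes $c=1,\dots,L$, with limiting fractions $\theta_c>0$ and noise levels $\sigma_{(1)}>\dots>\sigma_{(L)}>0$. In the *stored-data problem*, each node holds its $n$ samples from the start. It broadcasts $Bn$ bits in total on a complete graph, and the earlier bits determine who speaks next. Define $p_0<p_1<\dots<p_L$ by
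$$\int_{p_{c-1}}^{p_c}\big(\sigma_{(c)}^2+\zeta(y)\big)\,dy=2\theta_cx.\tag{19}$$

**Theorem 2:** *In the limit (1), the minimum EMSE in the stored-data problem tends to $\zeta(p_L)$. It is attained by letting the classes speak in order of decreasing noise.*

*Proof:* Run the strategy of Section IV for each class in turn, with $t=n$ in all $J$ epochs. For class $c$, summing (6) gives $\sum(\sigma_{(c)}^2+D)\Delta p\to2\beta_b\theta_cx$. As $b,J\to\infty$, this becomes (19).

For the lower bound, define weights by $\omega_1=1$ and
$$\omega_{c+1}\big(\sigma_{(c+1)}^2+\zeta(p_c)\big)=\omega_c\big(\sigma_{(c)}^2+\zeta(p_c)\big).$$
Replace $\Phi$ with the concave function
$$\tilde\Phi(p)=\int_{p_0}^p\min_c\omega_c\big(\sigma_{(c)}^2+\zeta(y)\big)\,dy.$$
The ratio $(\sigma_{(c+1)}^2+\zeta(y))/(\sigma_{(c)}^2+\zeta(y))$ decreases in $y$. So class $c$ attains the minimum on $[p_{c-1},p_c]$, and $\tilde\Phi(p_L)=2x\sum_c\omega_c\theta_c$.

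In (11), at a bit of class $c$, we bound $\tilde\Phi'$ by $\omega_c(\sigma_{(c)}^2+\zeta)$. We then apply (16) and Lemma 3 to each class separately. This gives $\limsup E\tilde\Phi(\rho_T)\le\tilde\Phi(p_L)$.

The function $\zeta\circ\tilde\Phi^{-1}$ is convex, because the absolute value of its derivative is a maximum of increasing functions of $\nu$. Inequality (18) and Jensen's inequality finish the proof. $\square$

## VIII. Numerical Examples

We evaluate (5) for $R=I$, $B=1$ and $\sigma^2=10^{-2}$. The table gives the time needed to reach each error, in units of $M/\sqrt N$.

| EMSE | Optimal strategy | Signs of projections ($b=1$) | Bound from the noise term alone |
|---|---|---|---|
| $10^{-1}$ | 1.86 | 2.74 | 0.36 |
| $10^{-2}$ | 2.84 | 4.19 | 1.20 |
| $10^{-3}$ | 4.94 | 7.29 | 3.80 |

The last column omits the logarithm in (5). It is what the Fisher information argument gives without Lemma 2, even with the sharp constant of Lemma 3. Down to the noise floor, the omitted term accounts for most of the cost.

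## IX. Conclusion

We have found the optimal learning curve of large networks that diffuse a fixed number of bits per sample. Every strategy faces an effective noise equal to the observation noise plus the current error, and quantized gradient diffusion makes the best use of each bit under this constraint.

The results are asymptotic and assume Gaussian data with positive noise. For streaming data with unequal noise levels, our proof gives the lower bound of Theorem 2 with $\theta_cx$ in place of $2\theta_cx$. We do not claim that this last bound is attained.

## Appendix A: Proof for Lemma 1

We drop the index $i$ from $U,v,\sigma,\xi,\Omega$. Condition on $w$ and on the data of all other nodes. Then $(U,v)$ keeps its law, and every $\mathcal F_T$-measurable quantity takes at most $2^{Bn}$ values. For any $2^{Bn}$ random variables $X_l$ and any $q\le n$,
$$\big\|\max_l|X_l|\big\|_{L^q}\le2^B\max_l\|X_l\|_{L^n}.$$
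Thus an $L^n$ bound for fixed test vectors or matrices gives an $O_*$ bound for $\mathcal F_T$-measurable ones. For such $c$ and $W$ with $\|c\|,\|W\|\le1$, and with $g=U^Tv/\|v\|\sim\mathcal N(0,I)$, we obtain
$$\begin{gathered}Uc=O_*(\sqrt n),\qquad \langle W,\Omega\rangle=O_*(n),\qquad g^TWg-\mathrm{Tr}\,W=O_*(n),\\ \|UWU^T\|_{\rm op}=O_*(\sqrt M+n).\end{gathered}\tag{20}$$

The required $L^n$ bounds are standard [20]. The first is Gaussian concentration, and the second is Bernstein's inequality for the $n$ rows of $U$. The third follows from $\|X\|_{L^n}\le n\|X\|_{L^2}$ for quadratic Gaussian polynomials. For the fourth, let $a,a'$ be unit vectors. Then $a^TUWU^Ta'$ has mean at most $\sqrt M$ in absolute value and variance $O(1)$. We apply the same inequality to its centered part and take the maximum over a $1/4$-net of $e^{O(n)}$ pairs.

Taking $c=s_i/\|s_i\|$ gives $\|s_i\|=E[v^TUc\mid\mathcal F_T]/\sigma^2=O_*(n)$. Taking $W=H_i/\|H_i\|$ gives $H_i=O_*(n)$.

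Differentiation under the integral yields
$$\nabla s_i=\mathrm{Cov}(\xi\mid\mathcal F_T)-\frac{nI+H_i}{\sigma^2}=\Theta_i-s_is_i^T,\qquad \Theta_i=E\Big[\xi\xi^T-\frac{U^TU}{\sigma^2}\,\Big|\,\mathcal F_T\Big].\tag{21}$$
For $\|W\|\le1$, we have
$$\sigma^4\Big\langle W,\xi\xi^T-\frac{U^TU}{\sigma^2}\Big\rangle=\|v\|^2(g^TWg-\mathrm{Tr}\,W)+(\|v\|^2-n\sigma^2)\,\mathrm{Tr}\,W-\sigma^2\langle W,\Omega\rangle.$$
Since $\|v\|^2-n\sigma^2=O_*(\sqrt n)$, (20) shows that
$$\Theta_i=O_*(n^2+\sqrt{nM}),\qquad \nabla s_i=O_*(n^2+\sqrt{nM}).\tag{22}$$

The $\Theta_i$ are final values of orthogonal martingales that start at zero. Any sum of them therefore has $L^2$ norm $O(\sqrt N(n^2+\sqrt{nM}))=o(M^2)$. The two expressions in (21) give
$$-C\Big(M+\sum_j(n+\|H_j\|)\Big)I\ \preceq\ \nabla S\ \preceq\ \sum_j\Theta_j.$$
The scalar on the left has $L^2$ norm $O(Nn)=o(M^2)$. The same argument applies to $S^{-i}$. $\square$

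## Appendix B: Proof for Lemma 2

Write $P=P_h$, $z=PS^{-i}$, $W=PH_i$ and $\psi=H_iz+M_hs_i$. By Lemma 1 and orthogonality, $z$ has $L^2$ norm $O(M)$. The entries of $\psi$ and $\nabla\psi$ are polynomials in conditional moments of Gaussian variables, so (8) applies to $\Psi=P\Omega\psi$. Since $\nabla\psi$ is $\mathcal F_T$-measurable, we get
$$E\big[\psi^T\Omega z+\psi^T\Omega P\xi\big]=-E\,\mathrm{Tr}(W\nabla\psi).\tag{23}$$

*Left side.* We have
$$\Omega P\xi=M_h\xi+\sigma^{-2}U^T(UPU^T-M_hI)v-nP\xi.$$
Conditioning on $\mathcal F_T$, the left side of (23) becomes
$$E\|\psi\|^2+\sigma^{-2}E\big[(U\psi)^T(UPU^T-M_hI)v\big]-nE[\psi^TPs_i].$$
Here $\|UPU^T-M_hI\|_{\rm op}=O_*(\sqrt{nM})$, and $\|U\psi\|=\|\psi\|\,O_*(\sqrt n)$ by (20). By Hölder's inequality, the last two terms are at most
$$C\big(n\sqrt{nM}+n^2\big)\|\psi\|_{L^2}=o(Mn)\,\|\psi\|_{L^2}$$
in absolute value.

*Right side.* Differentiating $H_i$, $z$ and $s_i$ in turn gives
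$$\nabla\psi=E\big[\Omega z(\xi-s_i)^T\mid\mathcal F_T\big]+H_iP\nabla S^{-i}+M_h\nabla s_i.$$
The first term contributes to $E\,\mathrm{Tr}(W\nabla\psi)$ the expectation of
$$\sigma^{-2}v^T(UWU^T)Uz-n\sigma^{-2}v^TUWz-s_i^TWH_iz.$$
By (20) and Lemma 1, this is $O(n^2M(\sqrt M+n))$. The second term contributes at most $E[\|H_i\|^2\|\nabla S^{-i}\|_{\rm op}]=o(n^2M^2)$. By (22), the third contributes $O(Mn(n^2+\sqrt{nM}))$. Since $n=o(M)$, all three are $o(M^2n^2)$.

Therefore $\|\psi\|_{L^2}^2\le o(Mn)\|\psi\|_{L^2}+o(M^2n^2)$, which proves the lemma. $\square$

## Appendix C: Proof for Lemma 3

*Step 1: A bound for causal messages.* Let $G_1,\dots,G_J$ be standard Gaussian vectors adapted to a filtration, each independent of the past. At stage $j$, an adapted message with at most $e^\alpha$ values is sent. Let $W$ be a function of the $J$ messages with $\|W\|\le\Lambda$. We claim that
$$\Big\langle W,\sum_jG_j\Big\rangle-\frac{\|W\|^2}2\le\frac{\alpha J(J+1)}2+\varepsilon,\tag{24}$$
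where $Ee^{r\varepsilon}\le e^{r^2J\Lambda^2/2}$ for all real $r$.

For each message history, define functions backward in $j$ by
$$V_J(y)=\langle W,y\rangle-\frac{\|W\|^2}2,\qquad \bar V_j=\max_{j\text{th message}}V_j,\qquad V_{j-1}(y)=E\bar V_j(y+G),$$
where $G$ is standard Gaussian. All these functions are $\Lambda$-Lipschitz. Let $Y_j=G_1+\dots+G_j$. Along the actual history, $V_J(Y_J)\le V_0(0)+\varepsilon$, where
$$\varepsilon=\sum_j\big[\bar V_j(Y_j)-V_{j-1}(Y_{j-1})\big].$$
Gaussian concentration, applied conditionally at each stage, gives the stated bound on $\varepsilon$.

To bound $V_0(0)$, we use exponential hypercontractivity of the Ornstein–Uhlenbeck semigroup [21]. For Lipschitz $\phi$, $a>0$ and $0<\tau<1$, the function $\phi_\tau(y)=E\phi(\sqrt\tau\,y+\sqrt{1-\tau}\,G)$ satisfies
$$\frac\tau a\ln Ee^{a\phi_\tau(G)/\tau}\le\frac1a\ln Ee^{a\phi(G)}.$$
Let $\Gamma_j$ be the maximum over histories of $j\ln E\exp(V_j(\sqrt j\,G)/j)$. Then $\Gamma_J\le0$, also when $G$ is supported on a subspace. Passing from $V_j$ to $\bar V_j$ adds at most $j\alpha$. Taking $a=1/j$ and $\tau=(j-1)/j$ gives $\Gamma_{j-1}\le\Gamma_j+j\alpha$ for $j\ge2$. Jensen's inequality gives $V_0(0)\le\Gamma_1+\alpha$, and (24) follows.

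*Step 2: Discretization.* Let $F$ have $K$ columns, and fix $\epsilon>0$. Replace $F$ by a nearest member of an $\epsilon$-net of such matrices, which has $e^{O(M)}$ members. Put
$$Y_i(F)=[\Omega_iF,\ \sigma_i\xi_i],\qquad W_i=E[Y_i(F)\mid\mathcal F_T]=[H_iF,\ \sigma_is_i],$$
and reset $W_i$ to zero when $\|W_i\|>n/\epsilon$. By Lemma 1, these two changes alter the sum in Lemma 3 by $O(\epsilon M^2)$. With $W=(W_i)_{i\in\mathcal I}$, we still have
$$E\|W\|^2=E\sum_{i\in\mathcal I}\langle W_i,Y_i(F)\rangle.\tag{25}$$

Condition on $w$ and on the data outside $\mathcal I$. Then $F$ and $W$ are functions of the bits sent by $\mathcal I$. Divide time into $J$ blocks of length $\ell=n/J$, adding fewer than $J$ idle instants if necessary. Constants may now depend on $K$, $\epsilon$ and $J$.

*Step 3: Gaussian representation.* Fix $F$ in the net. For block $j$ of node $i$, define
$$Z_{ij}=[U_{ij}F,\ v_{ij}/\sigma_i],\qquad \Xi_{ij}=(Z_{ij}^TZ_{ij})^{1/2}-\sqrt\ell\,I,$$
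$$G_{ij}=(I-FF^T)U_{ij}^TZ_{ij}(Z_{ij}^TZ_{ij})^{-1/2}.$$
The matrix $U_{ij}(I-FF^T)$ is independent of $Z_{ij}$. Hence the $G_{ij}$ are independent standard Gaussian matrices with columns orthogonal to $F$, and they are independent of all the $Z_{ij}$. Separating the components along $F$ gives
$$Y_i(F)=\sqrt\ell\sum_jG_{ij}+\sum_jG_{ij}\Xi_{ij}+[F,\,0]\sum_j\big(2\sqrt\ell\,\Xi_{ij}+\Xi_{ij}^2\big).\tag{26}$$

We have $E\|\Xi_{ij}\|^2\le E\|Z_{ij}^TZ_{ij}-\ell I\|^2/\ell=O(1)$. The vector of singular values is $1$-Lipschitz in the Frobenius norm, so $(\sum_{i,j}\|\Xi_{ij}\|^2)^{1/2}$ is $1$-Lipschitz in the $Z_{ij}$. Its maximum $\Upsilon$ over the net therefore satisfies
$$E\Upsilon^2=O(N+M)=o(Nn).$$

*Step 4: The three terms.* We insert (26) into (25). Since $\|W_i\|\le Cn$, the third term contributes at most $Cn\,E[\sqrt{Nn}\,\Upsilon+\Upsilon^2]=o(Nn^2)$.

For the second term, fix a bit string, which fixes $F$ and $W$. Given the $Z_{ij}$, the sum $\sum_{i,j}\langle W_i,G_{ij}\Xi_{ij}\rangle$ is centered Gaussian. It equals a standard normal variable times a factor bounded by $Cn\Upsilon$. There are $e^{O(Nn)}$ bit strings, so the largest absolute value of these normal variables has second moment $O(Nn)$. The contribution is at most $Cn\sqrt{Nn\,E\Upsilon^2}=o(Nn^2)$.

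For the first term, apply (24) for each $F$ in the net, with $G_j=(G_{ij})_{i\in\mathcal I}$ and with $W/\sqrt\ell$ in place of $W$. The $j$th message consists of the bits sent by $\mathcal I$ in block $j$. Thus $\alpha=|\mathcal I|B\ell\ln2$ and $\Lambda^2=O(Nn)$. The maximum of $\varepsilon$ over the net has expectation $O(\sqrt{NnM})=o(Nn)$. Multiplying (24) by $\ell$ and using (25), we obtain
$$\tfrac12E\|W\|^2\le\tfrac12(\ln2)\,|\mathcal I|Bn^2\,(1+1/J)+o(Nn^2).$$

Letting $J\to\infty$ and $\epsilon\to0$ after the limit (1) proves the first statement. For $J=1$, the argument does not use the order in which the samples arrive, which proves the second. $\square$
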